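# On the convergence of the coupled complex boundary method for the exterior Bernoulli problem without uniform regularity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled complex boundary method (CCBM) seeks the free boundary of the exterior Bernoulli problem by minimizing the $L^2$ norm of the imaginary part of a state with Robin coefficient $i\beta$. We study this minimization in two and three dimensions, over all Lipschitz sets lying between a thin collar of the fixed boundary and a large ball. We first characterize the smooth domains that are limits of minimizing sequences; they need not be solutions. We then add a perimeter penalty of weight $\alpha$. For any Lipschitz fixed boundary, the states and surface measures of almost-minimizers converge to those of the largest solution as $\alpha\to0$ and then $\beta\to\infty$. For the Kohn–Vogelius cost, the two tracking costs and a boundary form of CCBM, $\alpha\to0$ alone suffices. Neither uniqueness nor smoothness of the solution is assumed for these results. Finally, for a convex fixed body we find an explicit curvature threshold $\beta_c$. For fixed $\beta<\beta_c$ the penalized CCBM does not converge to the solution. For fixed $\beta>\beta_c$ it converges when restricted to an $L^1$ neighborhood of the solution, and for large fixed $\beta$ it converges globally.

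## 1. Introduction

Let $A\subset\mathbb R^d$, $d\in\{2,3\}$, be a nonempty bounded Lipschitz open set with connected exterior, let $\Gamma=\partial A$, and let $q>0$. For a bounded open set $B\supset\overline A$, put $\Omega=B\setminus\overline A$ and $\Sigma=\partial B$. The exterior Bernoulli problem asks for $B$ and $u$ such that

$$\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad u=0\ \text{ and }\ \partial_nu=-q\ \text{on }\Sigma. \tag{1.1}$$

See [3, 5, 18] for background.

Shape optimization methods replace (1.1) by the minimization of a misfit. Let $u_D$ and $u_N$ be the states that keep only the Dirichlet or only the Neumann condition on $\Sigma$. The Kohn–Vogelius cost and the two tracking costs are

$$J_{KV}=\frac12\int_\Omega|\nabla(u_N-u_D)|^2,\qquad J_D=\frac12\int_\Sigma u_N^2,\qquad J_N=\frac12\int_\Sigma(\partial_nu_D+q)^2 .$$

Rabago [24], adapting the CCBM of Cheng et al. [10], proposed instead the complex state $u=u_1+iu_2$ defined by

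$$\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad \partial_nu+i\beta u=-q\ \text{on }\Sigma, \tag{1.2}$$

with $\beta=1$. A free coupling constant $\beta>0$ is used in later work such as [2]. We consider his cost and its boundary form,

$$J_\beta=\frac12\int_\Omega u_2^2,\qquad J_\Sigma=\frac12\int_\Sigma|u|^2 .$$

These formulations are motivated by the fact that the cost vanishes at solutions. A computation only makes the cost small, so one needs to know whether shapes of nearly minimal cost are close to a solution.

The answers known to us assume uniform regularity of the competing shapes. Existence and approximation results in compact classes are given in [6, 20]. The theory of [16] is local in a strong Hölder norm and needs a coercive shape Hessian; see [15, 19] for its application to (1.1). It does not cover $J_\beta$, whose Hessian is compact [24]. Results on descent methods such as [14] concern stationary shapes.

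This paper treats the question with no bound on the curvature, Lipschitz constant or topology of the competitors.

- Theorem 2.2 identifies the smooth limits of minimizing sequences of $J_\beta$. They include domains far from any solution.
- Theorem 2.3 shows that a vanishing perimeter penalty selects the *largest* solution of (1.1). This holds for $J_\Sigma,J_{KV},J_D,J_N$, and for $J_\beta$ if one lets $\beta\to\infty$ afterwards.
- Theorem 2.4 treats $J_\beta$ with $\beta$ fixed, at a classical, strictly stable largest solution with connected exterior. When the mean curvature is nonnegative, it gives the exact threshold in $\beta$ for local convergence. In the three-dimensional radial test of [24], the value $\beta=1$ lies below it.

These are results on almost-minimizers, not on the iterates of a descent algorithm.

Several ingredients are borrowed. Boundary oscillations multiply a Robin coefficient [13], and small patches of critical capacity produce an extra term [11, 12]. Extending Robin states by zero as $BV$ functions follows [7]. Extremal solutions go back to Beurling [5]; see [1] for their variational properties and [17] for a related relaxed notion of subsolution. Our construction of the largest solution uses the Alt–Caffarelli theory and Caffarelli's comparison with translates [9].

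Section 2 states the results. Sections 3, 4 and 5 prove the three theorems. Section 6 gives a finite element version for $J_\Sigma$ and two examples. The Appendix contains the construction of oscillating boundaries.

## 2. Penalized CCBM in shape optimization setting

### 2.1 Formulation and notations

We write $\mathbb B(x,r)$ for balls and fix $\rho$ with $A\subset\mathbb B(0,\rho)$. Surface measure is $\sigma$, perimeter is $P$, and $\partial^*E$ is the reduced boundary; see [4] for facts on $BV$. The space $H^1_\Gamma$ consists of the functions in $H^1(\Omega)$ that vanish on $\Gamma$. The truncation of $z$ to $[-t,t]$ is $[z]_t$.

States are extended by $1$ to $A$. Both $u$ and $\nabla u$ are extended by zero outside $B$, so the distributional gradient is $Du=\nabla u\,dx-u\,n\,\sigma|_\Sigma$.

A *classical solution with constant $p$* is a pair $(B,U)$ with smooth $\partial B$ that solves (1.1) with $p$ in place of $q$. Its free boundary is analytic [22].

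A *weak subsolution* is a pair $(E,v)$ in which $E$ is a bounded set of finite perimeter containing a neighborhood of $\overline A$, and $v\in H^1(\mathbb R^d)$ satisfies

$$v=1\ \text{on }A,\qquad v=0\ \text{a.e. outside }E,\qquad \Delta v\ge q|D1_E|\ \text{in }\mathbb R^d\setminus\overline A .$$

Every classical solution with constant $q$ is a weak subsolution. The maximum principle gives $v\le1$.

**Proposition 2.1.** *There is a weak subsolution $(E^*,u^*)$ such that $v\le u^*$ for every weak subsolution $(E,v)$. The function $u^*$ is the uniform limit of classical solutions $(B_k,U_k)$ with constants $p_k\uparrow q$ and $B_k\subset\mathbb B(0,\rho+1/p_k)$. If $\mu^*$ is the measure $\Delta u^*$ on $\mathbb R^d\setminus\overline A$, then*

$$qP^*:=\mu^*(\mathbb R^d)=\int|\nabla u^*|^2=\lim_k qP(B_k).$$

*If $A$ is convex, then $u^*$ is a classical solution with convex positivity set.*

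We call $u^*$ the *largest solution* and put $B^*=\{u^*>0\}$. By [23, Thm. 1.3], such a limit of classical solutions is a variational solution of (1.1) with rectifiable free boundary. We do not use that fact.

Fix an open ball $D\supset\overline{\mathbb B}(0,\rho+2/q)$. Fix also a smooth open set $B_0\supset\overline A$, each component of which meets $A$, such that $\overline{B_0}\subset B^*$. The last inclusion holds for every sufficiently thin collar. The admissible class is

$$\mathcal O=\{B\ \text{Lipschitz and open}:\ \overline{B_0}\subset B\subset D\}.$$

The collar excludes the collapse of $\Sigma$ onto $\Gamma$, along which $J_\beta\to0$. A cost that is undefined at $B$ is given the value $+\infty$.

An *almost-minimizer* for a cost $\mathcal J$ is a set $B_\alpha\in\mathcal O$ with

$$\mathcal J(B_\alpha)+\alpha P(B_\alpha)\le\inf_{\mathcal O}(\mathcal J+\alpha P)+\alpha^2 .$$

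The same definition applies to subclasses of $\mathcal O$. With $u$ the state (1.2) of $B$ and $\mathbf d$ the bounded Lipschitz distance between measures, set

$$\operatorname{err}(B)=\|u-u^*\|_{L^2}+\|\nabla u-\nabla u^*\|_{L^2}+\mathbf d\big(q\,\sigma|_\Sigma,\mu^*\big).$$

### 2.2 Main results

**Theorem 2.2 (Limits of minimizing sequences).** *Let $B\in\mathcal O$ be smooth, with $\overline B\subset D$ and every component of $B$ meeting $A$. Let $V$ be the harmonic function in $\Omega$ with*

$$V=1\ \text{on }\Gamma,\qquad -\partial_nV=q+\frac{\beta^2}{q}V_+^2\ \text{on }\Sigma .$$

*The following are equivalent.*

*(a) There are $B_k\in\mathcal O$ with $J_\beta(B_k)\to0$ such that $B_k\triangle B$ lies within distance $o(1)$ of $\Sigma$.*

*(b) There is such a sequence whose boundaries are smooth normal graphs over $\Sigma$.*

*(c) $V\ge0$.*

*These conditions hold whenever $-\partial_nu_D\ge q$ on $\Sigma$.*

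For a ball $A$, every admissible concentric sphere inside the free boundary is therefore the limit of a minimizing sequence.

**Theorem 2.3 (Global convergence).**

*(i) Fix $\beta>0$ and $\mathcal J\in\{J_\Sigma,J_{KV},J_D,J_N\}$. Almost-minimizers satisfy $\operatorname{err}(B_\alpha)\to0$ as $\alpha\to0$.*

*(ii) Almost-minimizers $B_{\alpha,\beta}$ for $J_\beta$ satisfy $\displaystyle\lim_{\beta\to\infty}\limsup_{\alpha\to0}\operatorname{err}(B_{\alpha,\beta})=0$.*

For $J_\beta$ with fixed $\beta$ we use the following hypothesis. Here $\kappa$ is the sum of the principal curvatures, positive for a ball.

> **(S)** $(B^*,u^*)$ is classical, $\mathbb R^d\setminus\overline{B^*}$ is connected, and $\int_{\Omega^*}|\nabla\varphi|^2+\int_{\Sigma^*}\kappa\varphi^2>0$ for all nonzero $\varphi\in H^1_\Gamma(\Omega^*)$.

By Proposition 2.1, (S) holds for every convex $A$. Under (S) the quadratic form is coercive, by compactness of the trace. So there is a unique $\omega$ with

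$$\Delta\omega=0\ \text{in }\Omega^*,\qquad\omega=1\ \text{on }\Gamma,\qquad\partial_n\omega+\kappa\omega=0\ \text{on }\Sigma^* .$$

Testing with $\omega_-$ and using Hopf's lemma gives $\omega>0$ on $\overline{\Omega^*}$. Define

$$\beta_-=\frac12\max_{\Sigma^*}\kappa\sqrt\omega,\qquad\beta_+=\frac12\max_{\Sigma^*}|\kappa|\sqrt\omega,\qquad\mathcal O_\delta=\{B\in\mathcal O:|B\triangle B^*|\le\delta\}.$$

If $\kappa\ge0$, then $\beta_-=\beta_+=:\beta_c$.

**Theorem 2.4 (The coupling threshold).** *Assume (S).*

*(i) If $\beta<\beta_-$, almost-minimizers for $J_\beta$ over $\mathcal O$, or over any $\mathcal O_\delta$ with $\delta>0$, satisfy $\liminf_{\alpha\to0}|B_\alpha\triangle B^*|>0$.*

*(ii) For each $\beta_1>\beta_+$ there is $\delta>0$ such that, for every fixed $\beta\ge\beta_1$, almost-minimizers for $J_\beta$ over $\mathcal O_\delta$ satisfy $|B_\alpha\triangle B^*|+\operatorname{err}(B_\alpha)\to0$.*

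*(iii) There is $\beta_0$ such that the same convergence holds over all of $\mathcal O$ for every fixed $\beta\ge\beta_0$.*

*(iv) For the four costs in Theorem 2.3(i), $|B_\alpha\triangle B^*|=O(\alpha)$.*

### 2.3 Some properties of the complex state

The weak form of (1.2) is

$$\mathsf a(u,\varphi):=\int_\Omega\nabla u\cdot\nabla\overline\varphi+i\beta\int_\Sigma u\overline\varphi=-q\int_\Sigma\overline\varphi\qquad(\varphi\in H^1_\Gamma).$$

It is uniquely solvable by the complex Lax–Milgram lemma. The function $w=q+i\beta u$ satisfies the homogeneous condition $\partial_nw+i\beta w=0$ on $\Sigma$. Fix $\zeta\in C_c^\infty(B_0)$ equal to $1$ near $\overline A$.

**Lemma 2.5.** *For $B\in\mathcal O$ we have $|u|\le1+2q/\beta$ and $\|\nabla u\|_{L^2}\le(1+q/\beta)\|\nabla\zeta\|_{L^2}$. For bounded real $\varphi\in H^1_\Gamma$,*

$$\int_\Omega\nabla u_1\cdot\nabla\varphi=-\int_\Sigma(q-\beta u_2)\varphi, \tag{2.1}$$

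$$\int_\Omega\nabla u_2\cdot\nabla\varphi=-\beta\int_\Sigma u_1\varphi, \tag{2.2}$$

$$\int_\Omega(u_2\nabla u_1-u_1\nabla u_2)\cdot\nabla\varphi=\int_\Sigma(\beta|u|^2-qu_2)\varphi. \tag{2.3}$$

*Moreover,*

$$\int_\Omega|\nabla u|^2=\int_\Omega\nabla u_1\cdot\nabla\zeta-q\int_\Sigma u_1. \tag{2.4}$$

*Proof.* Let $M=|q+i\beta|$ and test the equation for $w$ with $(1-M/|w|)_+w$. The real and imaginary parts show that $(|w|-M)_+$ has zero gradient and zero trace. Hence $|w|\le M$, which bounds $u$.

Identities (2.1) and (2.2) are the real and imaginary parts of the weak form. Testing them with $\varphi u_2$ and $\varphi u_1$ and subtracting gives (2.3). Testing the weak form with $u-\zeta$ gives (2.4). Finally, (2.2) with $\varphi=1-\zeta$ gives $\beta\int_\Sigma u_1=\int\nabla u_2\cdot\nabla\zeta$. Inserting this in (2.4) yields the gradient bound. ∎

**Lemma 2.6.** *We have $J_\Sigma\le\min\{\beta^{-1}J_{KV},\,4J_D,\,\beta^{-2}J_N\}$. For each of the five costs, almost-minimizers satisfy*

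$$\mathcal J(B_\alpha)+\alpha P(B_\alpha)\le\alpha P^*+\alpha^2. \tag{2.5}$$

*Proof.* The weak forms give

$$\mathsf a(u-u_D,\varphi)=\int_\Omega\nabla(u_N-u_D)\cdot\nabla\overline\varphi=-\int_\Sigma(q+\partial_nu_D)\overline\varphi,\qquad\mathsf a(u-u_N,\varphi)=-i\beta\int_\Sigma u_N\overline\varphi .$$

Take $\varphi=u-u_D$ and $\varphi=u-u_N$ respectively. The first claim follows because $|\mathsf a(\varphi,\varphi)|$ dominates both $\int_\Omega|\nabla\varphi|^2$ and $\beta\int_\Sigma|\varphi|^2$.

On a classical solution $(B,U)$ with constant $p$, the states are

$$u_D=U,\qquad u_N=U+\frac{p-q}{p}(1-U),\qquad u=U+\frac{p-q}{p+i\beta}(1-U).$$

The sets $B_k$ of Proposition 2.1 are admissible for large $k$. Along them all five costs tend to zero and the perimeters tend to $P^*$. This proves (2.5). ∎

## 3. Limits of minimizing sequences

Theorem 2.2 rests on the following lemma, proved in the Appendix.

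**Lemma 3.1.** *Let $B$ be as in Theorem 2.2, and let $Z\in C^\infty(\Sigma;\mathbb C)$ have positive real and imaginary parts. Let $w$ be harmonic in $\Omega$, with $w=q+i\beta$ on $\Gamma$ and $\partial_nw+(i\beta+Z)w=0$ on $\Sigma$. There are $B_k\in\mathcal O$, bounded by smooth normal graphs over $\Sigma$ of height $o(1)$, such that*

$$J_\beta(B_k)\to\frac1{2\beta^2}\int_\Omega(\operatorname{Re}w-q)^2,\qquad P(B_k)\to\int_\Sigma\Big(1+\frac{|Z|^2}{\beta\operatorname{Im}Z}\Big).$$

*Proof of Theorem 2.2.* The function $V$ is the unique minimizer of

$$\frac12\int_\Omega|\nabla V|^2+\int_\Sigma\Big(qV+\frac{\beta^2}{3q}V_+^3\Big)$$

subject to $V=1$ on $\Gamma$. Truncation gives $V\le1$. Its Neumann datum is then bounded, so $V$ is bounded and is continuous on $\Sigma$.

*(c) implies (b).* If $V\ge0$, then $w=q+i\beta V$ satisfies $\partial_nw=-i\beta|w|^2/q=-(i\beta+Z)w$ with $Z=\beta^2V/q\ge0$. Approximate $Z$ uniformly by smooth functions with positive real and imaginary parts. The corresponding solutions converge to $w$ in $H^1$. Since $\operatorname{Re}w=q$, Lemma 3.1 and a diagonal argument give (b). Clearly (b) implies (a).

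*(a) implies (c).* By Lemma 2.5, a subsequence of the states $u^k$ converges locally smoothly in $\Omega$ to a bounded harmonic $v\in H^1(\Omega)$ with $v=1$ on $\Gamma$. It is real because $J_\beta(B_k)\to0$. The extended gradients converge a.e. and are bounded in $L^2$, so they converge in $L^1$.

Let $w^k=q+i\beta u^k$, and let $\varphi\ge0$ be smooth and vanish near $\overline A$. Combining (2.1) and (2.3),

$$\int_{\Sigma_k}|w^k|^2\varphi=-\int_{\Omega_k}\big(q\nabla u_1^k-\beta u_2^k\nabla u_1^k+\beta u_1^k\nabla u_2^k\big)\cdot\nabla\varphi\ \longrightarrow\ -q\int_\Omega\nabla v\cdot\nabla\varphi .$$

Let $\nu$ be a smooth field with $|\nu|\le1$ and $\nu=n$ on $\Sigma$. The left side is at least $\int_{\Omega_k}\operatorname{div}(\varphi|w^k|^2\nu)$, and we may pass to the limit in this integral. Hence

$$-q\int_\Omega\nabla v\cdot\nabla\varphi\ge\int_\Sigma(q^2+\beta^2v^2)\varphi. \tag{3.1}$$

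Also $\operatorname{Re}\int_{\Omega_k}\nabla w^k\cdot\nabla(\varphi\overline{w^k})=0$, so Fatou's lemma gives

$$\int_\Omega\nabla v\cdot\nabla(\varphi v)\le0. \tag{3.2}$$

Both inequalities extend by approximation to bounded nonnegative $\varphi\in H^1_\Gamma$.

Taking $\varphi=v_-$ in (3.2) and $\varphi=v_-^2$ in (3.1) yields $\int_\Sigma v_-^2=0$. Thus $v\ge0$. Now test (3.1) and the equation for $V$ with $(v-V)_+$:

$$\int_\Omega|\nabla(v-V)_+|^2\le-\frac{\beta^2}{q}\int_\Sigma(v^2-V_+^2)(v-V)_+\le0 .$$

So $V\ge v\ge0$.

If $-\partial_nu_D\ge q$, then $v=u_D$ satisfies (3.1), and the same comparison gives $V\ge0$. ∎

## 4. Convergence to the largest solution

### 4.1 Construction of the largest solution

We use three standard facts on the functional $\mathcal A_p(U)=\int|\nabla U|^2+p^2|\{U>0\}|$; see [3, 8, 22, 25].

- **(F1)** It has a continuous minimizer among the $U\in H^1(\mathbb R^d)$ with $U=1$ on $A$. Continuity at the Lipschitz boundary $\Gamma$ follows from harmonic replacement and Morrey's lemma.
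- **(F2)** Let $U\ge0$. Suppose that $\mathcal A_p(U)\le\mathcal A_p(U')$ whenever $U'-U\in H_0^1(O)$ and $\{U'>0\}\supset\{U>0\}$. Then $U$ is locally Lipschitz in the open set $O$, and harmonic in $O\cap\{U>0\}$.
- **(F3)** Let $d\le3$, and let $U\ge0$ minimize $\mathcal A_p$ in a ball for its own boundary values. Then its free boundary in that ball is analytic, $\{U>0\}$ lies on one side of it, and $|\nabla U|=p$ there. If the center is a free boundary point, then $\{U>0\}$ fills at least a fixed fraction of the ball.

The last statement shows that a positivity set of finite measure is bounded if $U$ is minimizing outside a bounded set. In particular, (F1) with $p=q$ gives a classical solution, so weak subsolutions exist.

Proposition 2.1 requires two lemmas.

**Lemma 4.1.** *Let $(E,v)$ be a weak subsolution and $O$ a ball with $\overline O\cap\overline A=\emptyset$. Let $\varphi\in C^2(\overline O)$ satisfy $\Delta\varphi<0$ and $|\nabla\varphi|\le q$. If $v\le\varphi$ a.e. on $E\cap O$ near $\partial O$, then $v\le\varphi$ a.e. on $E\cap O$.*

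*Proof.* For $0\le g\in C_c^\infty(O)$,

$$\int_E\nabla v\cdot\nabla g\le-q\int g\,d|D1_E|\le\int_E\operatorname{div}(g\nabla\varphi).$$

Thus $\int_E\nabla(v-\varphi)\cdot\nabla g\le\int_Eg\,\Delta\varphi$, and this extends to $0\le g\in H^1_0(O)$. Multiplying $(v-\varphi)_+$ by a suitable cutoff gives such a $g$ that equals $(v-\varphi)_+$ a.e. on $E\cap O$. Then $\int_E|\nabla g|^2\le\int_Eg\,\Delta\varphi$, which forces $g=0$ a.e. on $E$. ∎

**Lemma 4.2.** *Let $(E_j,v_j)$, $1\le j\le N$, be weak subsolutions and let $0<p<q$. There is a classical solution $(B,U)$ with constant $p$ such that $U\ge v_j$ and $B\supset E_j$, up to null sets, for all $j$.*

*Proof.* Let $K_j$ be the essential support of $1_{E_j}$, let $K=\bigcup_jK_j$, and let $G=\{\operatorname{dist}(\cdot,K)<r\}$. The direct method gives a minimizer $U$, with $0\le U\le1$, of

$$\int|\nabla U|^2+p^2|\{U>0\}\setminus G|,\qquad U\in H^1(\mathbb R^d),\quad U=1\text{ on }A .$$

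It is harmonic in $G\setminus\overline A$ and satisfies the hypothesis of (F2) outside $\overline A$. It dominates the capacitary potential of $A$ in a fixed neighborhood contained in $K$. Hence $U$ is continuous and tends to $1$ at $\Gamma$ uniformly in $r$. Fix $\theta\in(p/q,1)$, and then $r$ so small that $U\ge\theta$ within distance $r$ of $A$.

For $|y|<r$, the function $g=(\theta v_j(\cdot-y)-U)_+$ has compact support in $G$ and vanishes on $A\cup(A+y)$. Therefore $\int\nabla U\cdot\nabla g=0$ and $\int\nabla v_j(\cdot-y)\cdot\nabla g\le0$, so $g=0$. This proves

$$U\ge\theta\,v_j(\cdot-y)\qquad(|y|\le r). \tag{4.1}$$

The same argument gives $U\ge v_j$.

We claim that $U>0$ on $\overline G$. Otherwise the strong maximum principle gives a zero $x_0\in\partial G$. Choose $j$ and $y_0\in K_j$ with $|y_0-x_0|=r$, and put $e=(y_0-x_0)/r$.

The function $U$ is nonnegative, harmonic and Lipschitz in a small ball with inner normal $e$ at $x_0$. By Poisson's formula and Fatou's lemma, $U(y)|y-x_0|^{-d}$ is integrable on the boundary of that ball. Dominated convergence then gives a linear expansion in nontangential cones. The Lipschitz bound extends it to the half-space, so for some $a\ge0$,

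$$U(x_0+x)=a\,x\cdot e+o(|x|)\qquad(x\cdot e\ge0). \tag{4.2}$$

For small $\ell>0$ set

$$Q(x)=\frac{|x|^2-(d+1)(x\cdot e)^2}{\ell}-\frac\ell2 .$$

Then $\Delta Q<0$, $Q(0)=-\ell/2$, and $|\nabla Q|\le2d$ in $\mathbb B(0,\ell)$. On the boundary of this ball, $Q\ge\ell/2-(d+1)|x\cdot e|$.

*Case $a>p$.* Choose $s\in(p,a)$ and put $\varphi(x_0+x)=s\,x\cdot e-\eta Q(x)$. Take $\eta>0$ small, and then $\ell$ small. We get $\Delta\varphi>0$ and $|\nabla\varphi|\ge p$ in $\mathbb B(x_0,\ell)$. By (4.2) and $U\ge0$, we also get $\varphi<U$ on its boundary. The function $g=(\varphi-U)_+$ belongs to $H^1_0$ of this ball, and $g(x_0)>0$. Hence

$$\int|\nabla(U+g)|^2-\int|\nabla U|^2=2\int\nabla\varphi\cdot\nabla g-\int|\nabla g|^2<-p^2|\{g>0,\ U=0\}| .$$

This contradicts minimality.

*Case $a\le p$.* The set $K_j$ misses $\mathbb B(x_0,r)$, so $x\cdot e\ge-|x|^2/(2r)$ whenever $y_0+x\in K_j$. At almost all such points, (4.1) and (4.2) give

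$$v_j(y_0+x)\le(p/\theta)\,x\cdot e+o(|x|).$$

Choose $s\in(p/\theta,q)$ and put $\varphi(y_0+x)=s\,x\cdot e+\eta Q(x)$. For small $\eta$ and then small $\ell$, Lemma 4.1 applies in $\mathbb B(y_0,\ell)$. Thus $v_j\le-\eta\ell/4$ a.e. on $E_j$ near $y_0$, while $v_j=0$ a.e. outside $E_j$. Both $E_j$ and its complement have positive measure in every ball about $y_0$. This is impossible for an $H^1$ function.

The claim is proved. The free boundary therefore lies outside $\overline G$, where $U$ minimizes $\mathcal A_p$, and (F3) completes the proof. ∎

*Proof of Proposition 2.1.* Choose weak subsolutions $(E_j,v_j)$, $j\ge1$, whose functions are $L^2$-dense among those of all weak subsolutions. Let $q/2\le p_k\uparrow q$. Apply Lemma 4.2 to the first $k$ of them to obtain $(B_k,U_k)$.

For a unit vector $e$, the harmonic function $U_k+p_k\,x\cdot e$ has nonpositive normal derivative on $\partial B_k$. By Hopf's lemma its maximum is attained on $\Gamma$. This gives $B_k\subset\mathbb B(0,\rho+1/p_k)$.

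All the $B_k$ contain one neighborhood of $\overline A$. So $p_kP(B_k)=\int|\nabla U_k|^2$ is bounded, and the $U_k$ are equicontinuous near $\Gamma$. Away from $\Gamma$ they are uniformly Lipschitz, by the maximum principle for $|\nabla U_k|$. Along a subsequence, $U_k\to u^*$ uniformly and $1_{B_k}\to1_{E^*}$ in $L^1$.

Outside $\overline A$ we have $\Delta U_k=p_k|D1_{B_k}|$, with support in a fixed compact set. It follows that $(E^*,u^*)$ is a weak subsolution and that $qP(B_k)\to\mu^*(\mathbb R^d)$. By density, $u^*$ dominates every weak subsolution.

The function $u^*$ is harmonic in $B^*\setminus\overline A$. Test this with $(u^*-t)_+-(1-t)\zeta$ and let $t\downarrow0$ to obtain

$$\int|\nabla u^*|^2=\int\nabla u^*\cdot\nabla\zeta=\mu^*(\mathbb R^d). \tag{4.3}$$

If $A$ is convex, there is a classical solution $(B',U')$ with constant $q$ and $B'$ convex [21]. Translate so that $0\in A$, and let $t_k\ge1$ be minimal with $B_k\subset t_kB'$. Then $U_k\le U'(\cdot/t_k)$. If $t_k>1$, comparing gradients at a contact point gives $p_k\le q/t_k$. Thus $t_k\to1$ and $u^*\le U'$. Maximality gives $u^*=U'$. ∎

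### 4.2 Two compactness lemmas

**Lemma 4.3.** *Let $B_k\in\mathcal O$ with $\limsup P(B_k)\le P^*$. Let $u^k\in H^1(B_k;\mathbb C)$ equal $1$ on $A$, have gradients bounded in $L^2$, and satisfy*

$$\int_{\Sigma_k}|u^k|^2\to0,\qquad\int|\nabla u^k|^2=\int\nabla u_1^k\cdot\nabla\zeta+o(1).$$

*Suppose that $1_{B_k}\to1_E$ in $L^1$, $\nabla u_1^k\rightharpoonup\xi$ in $L^2$, $\sigma|_{\Sigma_k}\rightharpoonup\mu$, and*

$$q|D1_E|\le\operatorname{div}\xi\le q\mu\quad\text{in }\mathbb R^d\setminus\overline A. \tag{4.4}$$

*Then $u^k\to u^*$ and $\nabla u^k\to\nabla u^*$ in $L^2$, and $q\mu=\mu^*$. Under (S), also $E=B^*$ a.e.*

*Proof.* The Sobolev inequality in $BV$ gives

$$\big\||u^k|^2\big\|_{L^{d/(d-1)}}\le C\int|u^k||\nabla u^k|+C\int_{\Sigma_k}|u^k|^2 .$$

So $u^k$ is bounded in $L^{2d/(d-1)}$ and in $BV$, and a subsequence converges in $L^2$ to some $u$. The boundary part of $Du^k$ tends to zero. Hence $u\in H^1(\mathbb R^d)$, and $v=\operatorname{Re}u$ has gradient $\xi$.

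By (4.4), $(E,v)$ is a weak subsolution, so $v\le u^*$. By (4.4) again, $v$ is harmonic in $B_0\setminus\overline A$, and

$$\int\nabla v\cdot\nabla\zeta=\Delta v(\mathbb R^d\setminus\overline A)\le qP^*=\int\nabla u^*\cdot\nabla\zeta .$$

In these integrals we may replace $\zeta$ by the capacitary potential $\zeta_0$ of $A$ in $B_0$. Green's formula then gives

$$0\ge\int\nabla(v-u^*)\cdot\nabla\zeta_0=\int_{\partial B_0}(u^*-v)|\nabla\zeta_0| .$$

Since $|\nabla\zeta_0|>0$ on $\partial B_0$, we have $v=u^*$ on $\partial B_0$, and hence in $B_0$.

The function $u^*-v$ is nonnegative and superharmonic in $B^*\setminus\overline A$. Every component of this set meets $B_0$, so $v=u^*$ in $B^*$. By (4.3),

$$\lim\int|\nabla u^k|^2=\int|\nabla u^*|^2=\int_{B^*}|\nabla v|^2\le\int|\nabla u|^2 .$$

Lower semicontinuity forces equality. Thus $u=u^*$ and the gradients converge strongly.

Next, $\mu^*\le q\mu$ and $q\mu(\mathbb R^d)\le qP^*$, so the two measures agree. Under (S), $E\supset B^*$ and $D1_E$ vanishes in the connected exterior of $B^*$. As $E$ is bounded, $E=B^*$. ∎

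The cost $J_\beta$ does not control the trace of $u$. The next lemma describes the trace, including on the part of the boundary whose area is lost in the limit. Write $y=y_1+iy_2$ for the variable in $\mathbb C$.

**Lemma 4.4.** *Fix $\beta$, and let $B_k\in\mathcal O$ satisfy $J_\beta(B_k)\to0$ and $P(B_k)\to P_\infty<\infty$. Along a subsequence, the limits $E,\xi,\mu$ in Lemma 4.3 exist and satisfy (4.4). Moreover, the images of $\sigma|_{\Sigma_k}$ under $x\mapsto(x,u^k(x))$ converge to a measure $m=m^0+m'$, where:*

- *$m^0$ is the image of $\sigma|_{\partial^*E}$ under $x\mapsto(x,v(x))$, for a real Borel function $v$;*
- *$m'\ge0$ has mass $H=P_\infty-P(E)$.*

*For bounded Borel functions $\varphi=\varphi(x)$,*

$$\int\varphi\,y_1\,dm=0,\qquad\int\varphi\,(\beta|y|^2-qy_2)\,dm=0, \tag{4.5}$$

$$\int\varphi|y_1|\,dm^0\le\int\varphi|y_1|\,dm'\quad\text{if }\varphi\ge0. \tag{4.6}$$

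*Finally,*

$$\beta^2\int|y|^2\,dm\le q^2H,\qquad\beta\int|y|\,dm\le2qH. \tag{4.7}$$

*Proof.* By Lemma 2.5, the states are bounded in $L^\infty\cap BV$. So the limits exist along a subsequence, and $u^k\to v$ in $L^1$ for a real $v\in BV$. On $\partial^*E$, let $v$ denote its inner trace.

Testing (2.2) with $[u_2^k]_t$ gives $\int_{\{|u_2^k|<t\}}|\nabla u_2^k|^2\le Ct$. Also $|\{|u_2^k|\ge t\}|\le2J_\beta(B_k)/t^2$. By Cauchy–Schwarz, $\nabla u_2^k\to0$ in $L^1$. The left sides of (2.2) and (2.3) therefore tend to zero for smooth $\varphi$. This gives (4.5) for smooth $\varphi$, hence for bounded Borel $\varphi$.

For $0\le\Psi\in C^1(\mathbb C)$,

$$D\big(\Psi(u^k)1_{B_k}\big)=1_{B_k}\nabla(\Psi(u^k))\,dx-\Psi(u^k)\,n\,\sigma|_{\Sigma_k}.$$

The first term is bounded in $L^2$, so its weak limits are absolutely continuous. The singular part of $|D(\Psi(v)1_E)|$ is thus at most the $x$-marginal of $\Psi m$. On $\partial^*E$ this singular part equals $\Psi(v)\sigma$. Hence $\int\varphi(x)\Psi(y)\,d(m-m^0)\ge0$ for continuous $\varphi\ge0$. Partitions of unity give $m':=m-m^0\ge0$.

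Inequality (4.6) follows from the first identity in (4.5), applied to $\varphi\operatorname{sgn}(v)1_{\partial^*E}$. Since $y_2=0$ holds $m^0$-a.e., the second identity gives

$$\beta\int|y|^2dm=q\int y_2\,dm'\le q\sqrt H\Big(\int|y|^2dm\Big)^{1/2}.$$

This is the first bound in (4.7). The second follows from $\int|y|\,dm\le2\int|y|\,dm'$ and Cauchy–Schwarz.

Finally, for smooth $\varphi$ vanishing near $\overline A$, (2.1) and (4.5) give

$$\langle\operatorname{div}\xi,\varphi\rangle=\int\varphi(q-\beta y_2)\,dm=\int\varphi\Big(q-\frac{\beta^2}q|y|^2\Big)dm=\frac1q\int\varphi\,|q+i\beta y|^2dm .$$

For $\varphi\ge0$, the third expression is at most $q\int\varphi\,d\mu$. The fourth is at least $q\int_{\partial^*E}\varphi$, because $y$ is real $m^0$-a.e. This proves (4.4). ∎

### 4.3 Proof of Theorem 2.3

(i) Let $\alpha_k\to0$. Lemma 2.6 gives $\int_{\Sigma_k}|u^k|^2\to0$ and $\limsup P(B_{\alpha_k})\le P^*$. Extract limits $E,\xi,\mu$. Passing to the limit in (2.1) gives $\operatorname{div}\xi=q\mu\ge q|D1_E|$. By (2.4), Lemma 4.3 applies. Since this works for every subsequence, $\operatorname{err}(B_\alpha)\to0$.

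(ii) Suppose the claim fails. Then there are $c>0$, numbers $\beta_j\to\infty$, and for each $j$ a sequence of almost-minimizers with $\alpha\to0$ and $\operatorname{err}\ge c$. By (2.5) and Lemma 4.4, each sequence has limits $(E_j,\xi_j,\mu_j)$ satisfying (4.4).

The perimeter and gradient bounds are uniform in $j$. So a subsequence of these triples converges to some $(E,\xi,\mu)$, and (4.4) persists by lower semicontinuity. The topologies involved are metrizable on bounded sets. We can therefore pick one member from each sequence so that the diagonal sequence has the limits $E,\xi,\mu$ and, by (4.7),

$$P\le P^*+\frac1j,\qquad\int_\Sigma|u|^2\le\frac{q^2P^*}{\beta_j^2}+\frac1j .$$

Lemma 4.3 gives $\operatorname{err}\to0$, a contradiction. ∎

**Remark 4.5.** Under (S), the last assertion of Lemma 4.3 shows that both parts remain true with $\operatorname{err}(B)+|B\triangle B^*|$ in place of $\operatorname{err}(B)$.

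## 5. Stability analysis of the optimal shape

Throughout this section we assume (S). In particular, $P^*=P(B^*)$.

### 5.1 Instability below the threshold

*Proof of Theorem 2.4(i).* For positive functions $a,c$ on $\Sigma^*$, put

$$I=\int_{\Sigma^*}\Big(\omega c+\frac{\beta^2a^2}{c}-\kappa\omega a\Big).$$

If $c=\beta a/\sqrt\omega$, the integrand is $a\sqrt\omega\,(2\beta-\kappa\sqrt\omega)$. Since $\beta<\beta_-$, we can concentrate $a$ so that $I<0$. By uniform approximation, we may take $a$ and $c$ positive and analytic with $I<0$.

Let $z$ be harmonic in $\Omega^*$, with $z=0$ on $\Gamma$ and $\partial_nz+\kappa z=\kappa a-c$ on $\Sigma^*$. By analytic boundary regularity, $u^*|_{\Omega^*}$ and $z$ extend harmonically across $\Sigma^*$. Using these extensions, put $v_t=u^*+tz$.

Let $B_t$ be bounded by the normal graph of $t(z-a)/q$ over $\Sigma^*$. On $\Sigma^*$ we have $\partial_nu^*=-q$ and $\partial_n^2u^*=q\kappa$. Hence, on $\partial B_t$,

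$$v_t=ta+O(t^2),\qquad-\partial_nv_t=q+tc+O(t^2).$$

The function $w_t=q+i\beta v_t$ thus satisfies $\partial_nw_t+(i\beta+Z_t)w_t=0$ there, with

$$Z_t=\frac tq\,(\beta^2a+i\beta c)+O(t^2).$$

For small $t>0$, Lemma 3.1 applies. It gives admissible sets tending to $B_t$, along which $J_\beta\to0$ and the perimeter tends to a number $P_t$ with

$$qP_t=qP^*+t\int_{\Sigma^*}\Big(\kappa(z-a)+c+\frac{\beta^2a^2}c\Big)+O(t^2).$$

Now $\kappa(z-a)+c=-\partial_nz$. Green's formula for $z$ and $1-\omega$ gives

$$\int_{\Sigma^*}\partial_nz=\int_{\Sigma^*}\omega(\partial_nz+\kappa z)=\int_{\Sigma^*}\omega(\kappa a-c).$$

Therefore $qP_t=qP^*+tI+O(t^2)$.

Fix $t$ so small that $P_t<P^*$ and $|B_t\triangle B^*|<\delta$. Almost-minimizers over $\mathcal O$ or $\mathcal O_\delta$ then satisfy $P(B_\alpha)\le P_t+\alpha$. By lower semicontinuity of the perimeter, no sequence of them with $\alpha\to0$ converges to $B^*$ in $L^1$. ∎

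### 5.2 A lower bound for the perimeter

Let $b$ be the signed distance from $\Sigma^*$, positive outside $B^*$. Fix a smooth field $\nu$ with $|\nu|\le1$ and $\nu=\nabla b$ near $\Sigma^*$, and extend $\kappa$ as $\operatorname{div}\nu$. Extend $\omega$ smoothly across $\Sigma^*$ to a positive function on $\overline D\setminus A$. For $B\in\mathcal O$ set

$$T=\int_\Sigma(1-n\cdot\nu),\qquad\mathcal E=T+\beta\int_\Sigma|u| .$$

Note that $|n-\nu|^2\le2(1-n\cdot\nu)$. For Lipschitz fields $W$ on $\overline D\setminus B_0$,

$$\int_\Sigma W\cdot n-\int_{\Sigma^*}W\cdot\nu=\int(1_B-1_{B^*})\operatorname{div}W. \tag{5.1}$$

Taking $W=\nu$ gives

$$T\le P(B)-P^*+C|B\triangle B^*|. \tag{5.2}$$

**Proposition 5.1.** *Fix $\beta_1>0$. There is $C$ such that for each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If $\beta\ge\beta_1$, $B\in\mathcal O_\delta$ and $\mathcal E\le\delta$, then $|B\triangle B^*|\le C\mathcal E$ and*

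$$q\big(P(B)-P^*\big)\ge\int_\Sigma\Big[q\omega(1-n\cdot\nu)+\beta(1-\omega)u_2-2\beta_+\sqrt\omega\,\min(|u_1|,2\varepsilon)\Big]-C\sqrt\varepsilon\,\mathcal E. \tag{5.3}$$

*Proof.* Constants below are independent of $B$ and of $\beta\ge\beta_1$. The symbol $o(1)$ refers to $\delta\to0$, with the same uniformity. Put

$$L=\int_\Sigma|b|,\qquad R=\int_{B\triangle B^*}|b| .$$

**Step 1: geometry.** Since $\operatorname{div}(|b|\nu)=\operatorname{sgn}b+O(|b|)$, (5.1) gives $|B\triangle B^*|\le L+CR$.

For small $\eta$, the set $\{|b|>\eta\}$ has finitely many smooth components. Let $S=(B\triangle B^*)\cap\{|b|>\eta\}$. If $\delta$ is small depending on $\eta$, the relative isoperimetric inequality in these components gives

$$|S|\le\delta^{1/d}|S|^{(d-1)/d}\le C_\eta\delta^{1/d}\sigma\big(\Sigma\cap\{|b|>\eta\}\big)\le C_\eta\delta^{1/d}L .$$

Thus $R\le\eta|B\triangle B^*|+C_\eta\delta^{1/d}L$. As $\eta$ is arbitrary,

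$$R=o(1)L,\qquad|B\triangle B^*|\le2L. \tag{5.4}$$

Let $0\le\chi_\eta\le1$ be smooth, equal to $0$ on $\{|b|\le\eta\}$ and to $1$ on $\{|b|\ge2\eta\}$. Applying (5.1) to $\chi_\eta\nu$ gives

$$\int_\Sigma\chi_\eta\le T+C_\eta R. \tag{5.5}$$

Since $b^2\le2\eta|b|+C\chi_\eta$, it follows that

$$\int_\Sigma b^2\le CT+o(1)L. \tag{5.6}$$

**Step 2: the error in the state.** Let $\psi$ solve $-\Delta\psi=1$ in $\Omega^*$, with $\psi=1$ on $\Gamma$ and $\partial_n\psi+\kappa\psi=1$ on $\Sigma^*$. It is positive, for the same reason as $\omega$, and we extend it in the same way. Let $U$ be a smooth extension of $u^*|_{\Omega^*}$ across $\Sigma^*$. Then

$$|\Delta U|+|\Delta\omega|+|\Delta\psi+1|\le Cb_+ .$$

Outside $B_0$, Taylor expansion gives

$$U=-qb+O(b^2),\qquad\nabla U=-(q+\kappa U)\nu+O(b^2).$$

The function $z=u_1-U$ belongs to $H^1_\Gamma$ and is uniformly bounded. With $g=-q+\beta u_2-\partial_nU$, it satisfies

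$$\int_\Omega\nabla z\cdot\nabla\varphi=\int_\Sigma g\varphi+\int_\Omega\varphi\,\Delta U\qquad(\varphi\in H^1_\Gamma). \tag{5.7}$$

The expansions yield

$$g+\kappa z=\beta u_2+\kappa u_1-(q+\kappa U)(1-n\cdot\nu)+O(b^2).$$

By (5.6), $\int_\Sigma|g+\kappa z|\le C\mathcal E+o(1)L$.

We now use a weighted form of Kato's inequality. Let $N_s(t)=\sqrt{t^2+s^2}-s$ and take $\varphi=\psi N_s'(z)$ in (5.7). Drop the nonnegative term $\psi N_s''(z)|\nabla z|^2$, integrate $\nabla\psi\cdot\nabla N_s(z)$ by parts, and let $s\downarrow0$. The result is

$$\int_\Omega|z|+\int_\Sigma|z|(\partial_n\psi+\kappa\psi)\le C\int_\Sigma|g+\kappa z|+CR .$$

On $\Sigma$,

$$\partial_n\psi+\kappa\psi\ge1-C|b|-C|n-\nu|\ge\tfrac12-C(b^2+1-n\cdot\nu).$$

Hence $\int_\Omega|z|+\int_\Sigma|z|\le C\mathcal E+o(1)L$. Since $q|b|\le|z|+|u_1|+Cb^2$, the same bound holds for $L$, and we can absorb $o(1)L$. Testing (5.7) also with $z$, we obtain

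$$L+\int_\Omega|z|+\int_\Sigma|z|+\int_\Omega|\nabla z|^2\le C\mathcal E,\qquad R=o(1)\mathcal E. \tag{5.8}$$

With (5.4), this proves $|B\triangle B^*|\le C\mathcal E$.

**Step 3: an identity for the perimeter.** Evaluate $\int_\Omega\nabla u_1\cdot\nabla\omega$ by (2.1) with $\varphi=\omega-1$, and again by Green's formula. This gives

$$\int_\Sigma(q-\beta u_2)(1-\omega)=\int_\Sigma(u_1-1)\partial_n\omega+O(R).$$

Subtract the same identity for $B^*$. The fields $\nabla\omega$ and $\omega\nu$ have divergence $O(|b|)$, the latter by the boundary condition for $\omega$. Using (5.1) for both, we find

$$q\big(P(B)-P^*\big)=\int_\Sigma\big[q\omega(1-n\cdot\nu)+\beta(1-\omega)u_2+u_1\partial_n\omega\big]+O(R). \tag{5.9}$$

**Step 4: truncation.** Choose $\eta$ so that $|U|\le\varepsilon$ on $\{|b|\le2\eta\}$, and set

$$\tilde u=(1-\chi_\eta)U+[z]_\varepsilon .$$

Then $u_1-\tilde u=\chi_\eta U+(z-[z]_\varepsilon)$. Apply (5.1) to $\chi_\eta U\nabla\omega$ and Green's formula to the second summand:

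$$\Big|\int_\Sigma(u_1-\tilde u)\partial_n\omega\Big|\le\int_{\Omega\cap\{|z|>\varepsilon\}}|\nabla z||\nabla\omega|+C_\varepsilon R. \tag{5.10}$$

The function $z$ is harmonic in $B_0\setminus\overline A$. Interior estimates, the maximum principle and (5.8) give $|z|\le C\mathcal E<\varepsilon$ in a fixed neighborhood of $\Gamma$. So $\nabla\omega$ is uniformly bounded on the set of integration.

The $BV$ Sobolev inequality for $z^21_\Omega$, together with (5.8), gives

$$|\Omega\cap\{|z|>\varepsilon\}|\le C_\varepsilon\mathcal E^{d/(d-1)}.$$

By Cauchy–Schwarz and (5.8), the right side of (5.10) is therefore $o(1)\mathcal E$ for fixed $\varepsilon$.

It remains to estimate $\int_\Sigma\tilde u\,\partial_n\omega$. We have $|\tilde u|\le2\varepsilon$ and $\int_\Sigma|\tilde u|\le C\mathcal E$. Moreover,

$$|\tilde u||n-\nu|\le\sqrt\varepsilon\,\big(|\tilde u|+|n-\nu|^2\big),\qquad|\nabla\omega\cdot\nu|\le2\beta_+\sqrt\omega+C|b| .$$

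Consequently

$$\int_\Sigma\tilde u\,\partial_n\omega\ge-2\beta_+\int_\Sigma\sqrt\omega\,|\tilde u|-C\sqrt\varepsilon\,\mathcal E .$$

Where $|b|\le\eta$, $\tilde u$ is the projection of $u_1$ onto $[U-\varepsilon,U+\varepsilon]$, an interval containing $0$. There $|\tilde u|\le\min(|u_1|,2\varepsilon)$. The rest of $\Sigma$ has area at most $2\mathcal E$, by (5.5) for $\eta/2$, and contributes at most $C\varepsilon\mathcal E$. Substituting in (5.9) proves (5.3). ∎

### 5.3 Convergence above the threshold

*Proof of Theorem 2.4(ii).* Take almost-minimizers over $\mathcal O_\delta$ with $\alpha_k\to0$. Comparison with $B^*$ gives (2.5). Pass to a subsequence as in Lemma 4.4, so that $P_\infty\le P^*$. The divergence theorem gives

$$T_k\to T_\infty=H+\int_{\partial^*E}(1-n_E\cdot\nu),$$

$$\int_{\Sigma_k}\omega(1-n\cdot\nu)\to\int\omega\,dm'+\int_{\partial^*E}\omega(1-n_E\cdot\nu).$$

By (4.7) and (5.2), $\lim\mathcal E_k\le(1+2q)T_\infty\le C\delta$. Thus, for given $\varepsilon$, (5.3) holds for large $k$ provided $\delta$ is small. The required smallness does not depend on $\beta\ge\beta_1$.

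We estimate the limits of the other two terms in (5.3). By (4.6),

$$\int\sqrt\omega\,\min(|y_1|,2\varepsilon)\,dm\le\int\sqrt\omega\,|y_1|\,dm'+C\varepsilon H .$$

Put $Y=\beta y/q$. The second identity in (4.5), with $\varphi=1+\omega$, gives

$$\int\beta(1-\omega)y_2\,dm=q\int\big[(1+\omega)|Y|^2-2\omega Y_2\big]dm\ge q\int\big[(1+\omega)|Y|^2-2\omega Y_2\big]dm'.$$

With $\vartheta=\beta_+/\beta\le\beta_+/\beta_1<1$, we arrive at

$$0\ge\int_{\partial^*E}\omega(1-n_E\cdot\nu)+\int\Big[\omega+(1+\omega)|Y|^2-2\omega Y_2-2\vartheta\sqrt\omega\,|Y_1|\Big]dm'-C\sqrt\varepsilon\,T_\infty .$$

The minimum of the bracket over $Y\in\mathbb C$ is

$$\omega-\frac{\omega^2+\vartheta^2\omega}{1+\omega}=\frac{\omega(1-\vartheta^2)}{1+\omega}>0 .$$

Hence $0\ge(c-C\sqrt\varepsilon)T_\infty$, with $c>0$ and $C$ independent of $\beta\ge\beta_1$ and of $\varepsilon$.

Fix $\varepsilon$ small, and then $\delta$. We get $T_\infty=0$ and $\mathcal E_k\to0$. Proposition 5.1 gives $|B_{\alpha_k}\triangle B^*|\to0$. By (4.7), $\int_{\Sigma_k}|u^k|^2\to0$, and Lemma 4.3 gives $\operatorname{err}\to0$. ∎

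*Proof of Theorem 2.4(iii).* Fix $\beta_1$ and $\delta$ as in (ii). Remark 4.5 holds for every choice of almost-minimizers. So there is $\beta_0\ge\beta_1$ such that, for each $\beta\ge\beta_0$, all almost-minimizers over $\mathcal O$ lie in $\mathcal O_\delta$ once $\alpha$ is small. They are then almost-minimizers over $\mathcal O_\delta$, and (ii) applies. ∎

*Proof of Theorem 2.4(iv).* Remark 4.5, Lemma 2.6 and (5.2) give $|B_\alpha\triangle B^*|+\mathcal E\to0$. Use (5.3) with a small fixed $\varepsilon$, and the bound $\int_\Sigma|u|\le C\sqrt{\mathcal J}$. This gives

$$0\le c\,\mathcal E\le P(B_\alpha)-P^*+C\sqrt{\mathcal J(B_\alpha)} .$$

By (2.5), $\mathcal J\le\alpha^2+C\alpha\sqrt{\mathcal J}$, so $\sqrt{\mathcal J}\le C\alpha$. Also $P(B_\alpha)-P^*\le\alpha$. Therefore $|B_\alpha\triangle B^*|\le C\mathcal E\le C\alpha$. ∎

## 6. Numerical approximation

### 6.1 Finite element minimizers

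Let $A$ be polyhedral. For each $h$, let $\mathcal M_h$ be a family of polyhedral sets $B\in\mathcal O$, each carrying a conforming simplicial mesh of $\Omega$ of size at most $h$. We make two assumptions.

1. All the meshes share one shape-regularity bound.
2. For every smooth $B\in\mathcal O$ with $\overline B\subset D$ and all small $h$, there is a member $\Phi_h(B)\in\mathcal M_h$, where $\Phi_h=\mathrm{id}$ on $B_0$ and $\Phi_h\to\mathrm{id}$ in $W^{1,\infty}$.

No discrete curvature bound is imposed. Let $J_{\Sigma,h}$ and $\operatorname{err}_h$ be computed from the $\mathbb P_1$ Galerkin solution of (1.2).

**Theorem 6.1.** *Under these assumptions, almost-minimizers $B_{\alpha,h}$ for $J_{\Sigma,h}$ over $\mathcal M_h$ satisfy*

$$\lim_{\alpha\to0}\limsup_{h\to0}\operatorname{err}_h(B_{\alpha,h})=0 .$$

*Proof.* Apply assumption 2 to a set $B_k$ from Proposition 2.1. By Céa's lemma and density, the discrete cost and the perimeter converge to $J_\Sigma(B_k)$ and $P(B_k)$. Letting $k\to\infty$,

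$$\limsup_{h\to0}\,(J_{\Sigma,h}+\alpha P)(B_{\alpha,h})\le\alpha P^*+\alpha^2 .$$

If the theorem failed, there would thus be a sequence with $h\to0$, $J_{\Sigma,h}\to0$, $\limsup P\le P^*$ and $\operatorname{err}_h\ge c>0$.

Nodal interpolation satisfies $\|I_h\varphi-\varphi\|_{W^{1,\infty}}\le C_\varphi h$ for smooth $\varphi$, uniformly over the meshes. Identity (2.4) and the gradient bound of Lemma 2.5 hold for the discrete state with $I_h\zeta$ in place of $\zeta$. Testing the discrete form of (2.1) with $I_h\varphi$ gives $\operatorname{div}\xi=q\mu$ for any subsequential limits. Lemma 4.3 now gives a contradiction. ∎

### 6.2 Examples

If $A$ is a ball, then $\kappa$ is constant and $\omega=1-\frac{\kappa}{q+\kappa}(1-u^*)$. Hence

$$\beta_c=\frac\kappa2\sqrt{\frac q{q+\kappa}} .$$

**Example 6.2.** The planar test in [24] has radii $0.5$ and $0.7$, with $q\approx4.246$. Here $\beta_c\approx0.618$. The penalized method with $\beta=1$ converges locally, by Theorem 2.4(ii).

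**Example 6.3.** The three-dimensional test in [24] has radii $0.3$ and $0.5$, with $q=3$ and $\kappa=4$. Here $\beta_c=2\sqrt{3/7}\approx1.309$. With $\beta=1$, the almost-minimizers stay a positive $L^1$ distance from the exact ball as $\alpha\to0$. This does not conflict with the computations in [24], which run an unpenalized descent from a smooth initial shape.

## 7. Conclusions and future works

Smallness of the CCBM cost alone does not locate the Bernoulli free boundary. A vanishing perimeter penalty selects the largest solution for the boundary form of CCBM and for the three classical costs. For the original volume cost and a convex fixed body, local convergence fails below $\beta_c$ and holds above it, and global convergence holds for large $\beta$.

We have not determined the behavior at $\beta=\beta_c$, the behavior between $\beta_-$ and $\beta_+$ when these differ, or the least global constant $\beta_0$. An explicit relation between $h$ and $\alpha$ in Theorem 6.1 also remains to be found.

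## Appendix. Proof of Lemma 3.1

For smooth $\theta\ge1$ on $\Sigma$, let $w^\theta$ be harmonic in $\Omega$, with $w^\theta=q+i\beta$ on $\Gamma$ and $\partial_nw^\theta+i\beta\theta w^\theta=0$ on $\Sigma$. The real part of the associated form $\mathsf a_\theta$ is the Dirichlet integral. So $\mathsf a_\theta$ is coercive on $H^1_\Gamma$, uniformly in $\theta$.

**Step 1: oscillations produce any weight.** Let $\varrho_k$ be the geodesic distance on $\Sigma$ to a finite $1/k$-net, so that $|\nabla_\Sigma\varrho_k|=1$ a.e. The function $\sqrt{\theta^2-1}$ is Lipschitz, being the square root of a nonnegative smooth function on a closed manifold. Mollifying $\varrho_k\sqrt{\theta^2-1}$ gives smooth, uniformly Lipschitz $f_k\ge0$ such that $f_k\to0$ uniformly and $\sqrt{1+|\nabla_\Sigma f_k|^2}\to\theta$ in measure.

Let $B_k$ be bounded by the normal graph of $f_k$, and put $\ell_k=\max f_k+1/k$. The maps

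$$x+tn(x)\mapsto x+\big(t+f_k(x)(1+t/\ell_k)\big)n(x)\qquad(x\in\Sigma,\ -\ell_k\le t\le0),$$

extended by the identity, are uniformly bi-Lipschitz from $\Omega$ onto $\Omega_k$. The transported coefficient matrices are uniformly elliptic and tend boundedly in measure to the identity. The surface Jacobians tend boundedly in measure to $\theta$. Hence the transported functions $q+i\beta u^k$ converge to $w^\theta$ in $H^1$, and

$$J_\beta(B_k)\to\frac1{2\beta^2}\int_\Omega(\operatorname{Re}w^\theta-q)^2,\qquad P(B_k)\to\int_\Sigma\theta .$$

**Step 2: small patches.** Set

$$\gamma=\frac{|Z|^2}{\operatorname{Re}Z},\qquad\tau=\frac{\operatorname{Re}Z}{\beta\operatorname{Im}Z}.$$

Take a maximal $\varepsilon$-separated set $\{x_j\}\subset\Sigma$ with Voronoi cells $C_j$. Put $c_j=\int_{C_j}\gamma$, which is comparable to $\varepsilon^{d-1}$.

In boundary normal coordinates at $x_j$, the domain is a half-space and the metric is $I+O(\varepsilon)$ at scale $\varepsilon$. Let $\chi_j$ be the Euclidean capacitary potential of a flat boundary disc centered at $x_j$, relative to the ball of radius $\varepsilon/4$. For $d=2$ the disc is a segment. Choose its radius so that $\chi_j$ has Dirichlet integral $c_j$ in the half-ball. Since $c_j=o(\varepsilon^{d-2})$, this is possible, and the radius is $o(\varepsilon)$.

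In the flat half-ball,

$$\int\nabla\chi_j\cdot\nabla\varphi=c_j\Big(\int\varphi\,de_j-\int\varphi\,de_j'\Big).$$

Here $e_j$ is the equilibrium probability measure of the disc, and $e_j'$ is a probability measure on the hemisphere. By Poisson's formula, the density of $e_j'$ is at most $C\varepsilon^{1-d}$. The trace and Poincaré inequalities give

$$\Big|c_j\int\varphi\,de_j'-\int_{C_j}\gamma\varphi\Big|\le C\varepsilon^{d/2}\|\nabla\varphi\|_{L^2(\Omega\cap\mathbb B(x_j,2\varepsilon))}.$$

There are $O(\varepsilon^{1-d})$ cells, so these errors sum to at most $C\sqrt\varepsilon\|\nabla\varphi\|_{L^2}$. The error due to the metric is at most $C\varepsilon\|\nabla\varphi\|_{L^2}$.

By a slight contraction and mollification, approximate $\sum_jc_je_j$ in $H^{-1/2}(\Sigma)$ by a smooth density $e_\varepsilon\ge0$ supported in the discs. With $\chi^\varepsilon=\sum_j\chi_j$, we obtain

$$\Big|\int_\Omega\nabla\chi^\varepsilon\cdot\nabla\varphi-\int_\Sigma(e_\varepsilon-\gamma)\varphi\Big|\le C\sqrt\varepsilon\,\|\varphi\|_{H^1(\Omega)}. \tag{A.1}$$

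The functions $\chi^\varepsilon$ are bounded in $H^1\cap L^\infty$, are supported within $C\varepsilon$ of $\Sigma$, and equal $1$ on the support of $e_\varepsilon$. In particular $\chi^\varepsilon\rightharpoonup0$ in $H^1$, and (A.1) gives $e_\varepsilon\rightharpoonup\gamma$.

**Step 3: the limit problem.** Put $\theta_\varepsilon=1+\tau e_\varepsilon$. Then

$$\int_\Sigma\theta_\varepsilon\to\int_\Sigma(1+\tau\gamma)=\int_\Sigma\Big(1+\frac{|Z|^2}{\beta\operatorname{Im}Z}\Big).$$

Let $g$ be smooth with $g=-Zw/\gamma$ on $\Sigma$. The identity $Z/\gamma=i\beta\tau/(1+i\beta\tau)$ gives $g+i\beta\tau(w+g)=0$ there.

Apply (A.1) to $g\overline\varphi$, for $\varphi\in H^1_\Gamma$. The terms containing $\nabla g$ are $o(1)\|\varphi\|_{H^1}$, because $\chi^\varepsilon$ is supported in a layer of width $C\varepsilon$. Also $\chi^\varepsilon\to0$ in $L^2(\Sigma)$. Therefore

$$\mathsf a_{\theta_\varepsilon}(w+\chi^\varepsilon g,\varphi)=\int_\Sigma\Big[-Zw-\gamma g+e_\varepsilon\big(g+i\beta\tau(w+g)\big)\Big]\overline\varphi+o(1)\|\varphi\|_{H^1}.$$

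The bracket vanishes. Uniform coercivity gives $w^{\theta_\varepsilon}-w-\chi^\varepsilon g\to0$ in $H^1$, so $w^{\theta_\varepsilon}\to w$ in $L^2$. Step 1 and a diagonal argument finish the proof. ∎
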